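# A short convergence proof for the minimization method with embedding of the feasible set and the epigraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cutting method of Zabotin, Shulgina and Yarullin for minimizing a finite convex function on a closed convex set with nonempty interior. The method starts from a compact set containing a solution and may periodically drop the cuts of the epigraph. We give a short proof of its convergence theorem under the original assumptions. The proof looks at the intersection of all cuts and applies the line segment principle to it. It needs no estimates for the cutting planes, no limits of their normals and no gauge function.

## 1. Introduction

Cutting methods (e.g. [1–5]) replace a convex program by a sequence of simpler problems posed on larger sets. In the method of Zabotin, Shulgina and Yarullin [6], both the feasible set and the epigraph of the objective function are enclosed in such sets, and the accumulated cuts of the epigraph may be discarded from time to time. As in Veinott's method [3], a cut is made at the boundary point lying between the current iterate and a fixed interior point. The main theorem of [6] says that, under the assumptions recalled below, all limit points of the base sequence are optimal.

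The difficulty with such cuts is to show that the iterate and its boundary point approach each other. In [6] this is done twice, once for each set, by bounding scalar products with the normals uniformly and deducing a lower bound for the distance between two iterates. The textbook approach [7] passes to the limit in the cut inequalities along a subsequence on which the normals converge, and then checks that the limiting inequality is strict at the interior point. Serrano, Schwarz and Gleixner [8] identify Veinott's cuts with subgradient cuts of a gauge function and appeal to the convergence theorem for Kelley's method. All three arguments require control of the coefficients of the cuts.

Here we work instead with one set, the intersection of the cuts. A limit of iterates belongs to this set, while a limit of boundary points is not interior to it, and this forces the two limits to coincide. The argument (Lemma 1) takes a few lines and serves for both the feasible set and the epigraph.

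The method and Theorems 1 and 2 are those of [6], and we also keep its lower bound for $f^*$ and its concluding chain of inequalities. For supporting half-spaces, the conclusion of Lemma 1 is classical in substance [3, 7]. The line segment principle is [9, Theorem 6.1], and we reprove the case that we need. Our contribution is the proof of Lemma 1 through the intersection of the cuts, for which we know no earlier source.

## 2. Problem Settings

Let $f$ be a finite convex function on the Euclidean space $R_n$, and let $D\subset R_n$ be a closed convex set with nonempty interior. Consider the problem

$$\min\{f(x):x\in D\}. \tag{1}$$

Assume that its solution set $X^*$ is nonempty. Fix $x^*\in X^*$ and put

$$f^*=f(x^*),\qquad E=\{(x,\gamma)\in R_{n+1}:\gamma\ge f(x)\},\qquad K=\{0,1,\dots\}.$$

Since $f$ is continuous, its epigraph $E$ is a closed convex set with nonempty interior.

A closed half-space *supports* a set $Q$ at a point $z$ if it contains $Q$ and has $z$ on its boundary. A closed convex set has such a half-space at each of its boundary points. In [6] these half-spaces are written as $\{w:\langle a,w-z\rangle\le0\}$, with a normalized generalized-support vector $a\in W(z,Q)$.

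## 3. Minimization Method

We first restate the method of [6]. Its initial data are:

- points $v'\in\operatorname{int}D$ and $v''\in\operatorname{int}E$;
- a compact convex set $M_0\subset R_n$ containing $x^*$, and a closed convex set $G_0\subset R_{n+1}$ containing $E$;
- a number $\bar\gamma\le\min\{f(x):x\in M_0\}$, and positive numbers $\varepsilon_k$, $k\in K$, tending to zero.

The counters start at $i=k=0$.

**Step 1.** Let $u_i=(y_i,\gamma_i)$ solve the problem

$$\min\{\gamma:(x,\gamma)\in G_i,\ x\in M_k,\ \gamma\ge\bar\gamma\}. \tag{2}$$

**Step 2.** Take a boundary point $\bar u_i$ of $E$ on the segment $[v'',u_i]$. If $\bar u_i=u_i$ and $y_i\in D$, stop. Otherwise choose a half-space $B_i$ supporting $E$ at $\bar u_i$.

**Step 3.** If $\|\bar u_i-u_i\|>\varepsilon_k$, put $G_{i+1}=G_i\cap B_i$, increase $i$ by one and return to Step 1.

**Step 4.** Put $i_k=i$ and $(x_k,\sigma_k)=u_i$. Choose any closed convex set $S_i\supset E$ and put $G_{i+1}=S_i\cap B_i$.

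**Step 5.** If $x_k\in D$, put $M_{k+1}=M_k$. Otherwise take a boundary point $\bar x_k$ of $D$ on $[v',x_k]$, choose a half-space $A_k$ supporting $D$ at $\bar x_k$, and put $M_{k+1}=M_k\cap A_k$.

**Step 6.** Increase both counters by one and return to Step 1.

Let us check that the steps can be carried out. By construction, $E\subset G_i$ and $x^*\in M_k\subset M_0$, so $(x^*,f^*)$ is feasible in (2). The feasible points of (2) with $\gamma\le f^*$ therefore form a nonempty compact set. Hence (2) has a solution, and

$$u_i\in M_0\times[\bar\gamma,f^*]. \tag{3}$$

The point $(y_i,f(y_i))$ is also feasible in (2), so $\gamma_i\le f(y_i)$. Thus $u_i\notin\operatorname{int}E$, and the point $\bar u_i$ exists.

We begin with the stopping rule.

**Theorem 1.** *If the method stops at iteration $i$, then $y_i\in X^*$.*

**Proof.** In this case $y_i\in D$ and $u_i\in E$. Together with (3), this gives $f^*\le f(y_i)\le\gamma_i\le f^*$. ∎

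From now on we assume that the method does not stop. Cuts can be dropped only at Step 4, through the choice of $S_i$, and we impose no further condition on that choice. The convergence proof rests on the following geometric fact.

**Lemma 1.** *Let $J\subset K$ be infinite. Let $H_j$, $j\in J$, be closed convex sets in a Euclidean space, and let $v$ be an interior point of $H=\bigcap_{j\in J}H_j$. Suppose that $\{z_j\}$, $j\in J$, is bounded and that, for all $j,l\in J$ with $l>j$,*

$$z_l\in H_j,\qquad \bar z_j\in[v,z_j]\setminus\operatorname{int}H_j .$$

*Then $\bar z_j-z_j\to0$, $j\in J$.*

**Proof.** The pairs $(z_j,\bar z_j)$ are bounded, so it suffices to show that $\bar z=z$ for each of their limit points $(z,\bar z)$.

Every $H_j$ is closed and contains all but finitely many $z_l$, so $z\in H$. No $\bar z_j$ lies in the open set $\operatorname{int}H$, so $\bar z\notin\operatorname{int}H$. Since $\bar z_j\in[v,z_j]$, we have $\bar z=(1-t)z+tv$ for some $t\in[0,1]$. If $t>0$, then $\bar z$ lies in the open set $(1-t)z+t\operatorname{int}H$, which is contained in $H$ by convexity. This contradicts $\bar z\notin\operatorname{int}H$. Hence $t=0$. ∎

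Applied to the cuts of the epigraph, the lemma shows that the whole base sequence is constructed.

**Lemma 2.** *The index $i_k$, and with it the point $(x_k,\sigma_k)$, is defined for every $k\in K$.*

**Proof.** Otherwise the counter $k$ keeps one value from some iteration $m$ on. Then $\|\bar u_i-u_i\|>\varepsilon_k>0$ and $G_{i+1}=G_i\cap B_i$ for all $i\ge m$. In particular, $u_l\in G_l\subset B_i$ for $l>i\ge m$. The points $u_i$ are bounded by (3), and $v''$ is interior to $\bigcap_{i\ge m}B_i$ because this set contains $E$. Lemma 1, applied to $B_i$, $v''$, $u_i$, $\bar u_i$, gives $\bar u_i-u_i\to0$, a contradiction. ∎

Applied to the cuts of the feasible set, it yields the main theorem.

**Theorem 2.** *Every limit point $(\bar x,\bar\sigma)$ of the sequence $\{(x_k,\sigma_k)\}$, $k\in K$, constructed by the method satisfies*

$$\bar x\in X^*,\qquad\bar\sigma=f^*.$$

**Proof.** Let $(x_k,\sigma_k)\to(\bar x,\bar\sigma)$ along an infinite set $J\subset K$.

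Suppose that $\bar x\notin D$. Since $D$ is closed, we may remove finitely many indices and assume that $x_k\notin D$ for all $k\in J$. Then $x_l\in M_l\subset A_k$ for $k,l\in J$ with $l>k$, and $v'$ is interior to $\bigcap_{k\in J}A_k$ because this set contains $D$. Lemma 1, applied to $A_k$, $v'$, $x_k$, $\bar x_k$, shows that the points $\bar x_k\in D$ converge to $\bar x$, a contradiction. Thus $\bar x\in D$.

By the test at Step 3, the point $(x_k,\sigma_k)$ is within $\varepsilon_k$ of $\bar u_{i_k}\in E$. As $\varepsilon_k\to0$ and $E$ is closed, $(\bar x,\bar\sigma)\in E$. These two inclusions and (3) give

$$f^*\le f(\bar x)\le\bar\sigma\le f^*,$$

which proves both assertions. ∎

By (3) the base sequence is bounded, so it has limit points. Theorem 2 therefore also shows that $\sigma_k\to f^*$, $f(x_k)\to f^*$ and $\operatorname{dist}(x_k,X^*)\to0$.

Note finally that the linearity of the cuts was never used. The same proofs apply when $B_i$ and $A_k$ are arbitrary closed convex sets with $E\subset B_i$, $\bar u_i\notin\operatorname{int}B_i$ and $D\subset A_k$, $\bar x_k\notin\operatorname{int}A_k$.

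## References

[1] Cheney E W, Goldstein A A 1959 Newton's method for convex programming and Tchebycheff approximation *Numer. Math.* **1** pp 253–268

[2] Kelley J E 1960 The cutting-plane method for solving convex programs *J. Soc. Indust. Appl. Math.* **8** pp 703–712

[3] Veinott A F 1967 The supporting hyperplane method for unimodal programming *Operations Research* **15** pp 147–152

[4] Topkis D M 1970 Cutting-plane methods without nested constraint sets *Operations Research* **18** pp 404–413

[5] Eaves B C, Zangwill W I 1971 Generalized cutting plane algorithms *SIAM J. Control* **9** pp 529–542

[6] Zabotin I Ya, Shulgina O N, Yarullin R S 2016 A minimization method on the basis of embedding the feasible set and the epigraph *IOP Conf. Ser.: Mater. Sci. Eng.* **158** 012098

[7] Horst R, Tuy H 1996 *Global Optimization: Deterministic Approaches* 3rd ed (Berlin: Springer)

[8] Serrano F, Schwarz R, Gleixner A 2019 On the relation between the extended supporting hyperplane algorithm and Kelley's cutting plane algorithm *Preprint* arXiv:1905.08157

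[9] Rockafellar R T 1970 *Convex Analysis* (Princeton: Princeton University Press)
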